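# A Case-Free Proof of the Greedy Δ-Approximation for Covering with Continuous, Non-Decreasing Submodular Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Koufogiannakis and Young. The problem is to minimize a non-negative, non-decreasing, continuous, submodular cost $c$ subject to upward-closed constraints, each on at most $\Delta$ variables. Their greedy algorithm returns a $\Delta$-approximation if it terminates and no step size exceeds the cost of satisfying the current constraint.

The proof here uses no residual problem and no case analysis. It shows directly that the current solution $x$ satisfies $c(x)\le\Delta\,c(x\wedge y)$ for every feasible $y$ of finite cost.

## 1 Introduction

Many algorithms for covering and caching follow one rule: find a violated constraint and spend the same amount on each of its variables. An early example is the VERTEX COVER algorithm of Bar-Yehuda and Even [1]. Koufogiannakis and Young [4, 6] proved that the rule gives a $\Delta$-approximation throughout the class of *monotone covering* problems. We give a simpler proof of their theorem, in its full generality.

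An instance of **monotone covering** consists of a cost $c:[0,\infty]^n\to[0,\infty]$ and a collection $\mathcal C$ of upward-closed sets $S\subseteq[0,\infty]^n$, the constraints. The cost is non-decreasing, continuous, and submodular:¹
$$c(u)+c(v)\ \ge\ c(u\wedge v)+c(u\vee v),$$
where $\wedge$ and $\vee$ are the coordinate-wise minimum and maximum. Membership in $S$ is determined by the coordinates in $\mathsf{vars}(S)$, and $\Delta\ge1$ bounds every $|\mathsf{vars}(S)|$. A vector is *feasible* if it lies in every $S\in\mathcal C$. The goal is a feasible vector of minimum cost.

| method | cost | where | comment |
|---|---|---|---|
| charging, potential | linear | [6, Lemma 1]; see also [3, 5] | tracks $\sum_j c_j\max(0,y_j-x_j)$ |
| primal-dual | linear | [6, §6] | uses a new LP relaxation |
| residual cost | submodular | [4, Thm. 1] | optimal augmentation, two cases |
| residual cost | submodular | [6, Thm. 1] | reduction to $y\ge x$, two subcases |
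| local ratio | submodular | [4, §7] | reuses the residual-cost proof |
| overlap $c(x\wedge y)$ | submodular | §2 here | no cases |

**Fig. 1.** Analyses of the greedy algorithm.

Section 2 states the algorithm and proves the theorem. Section 3 applies the same argument to the randomized variant. Section 4 compares the proof with the residual-cost proof, the simplest earlier one we know for the full theorem.

**Earlier analyses.** The algorithm, the plan of proving progress $\beta$ at cost $\Delta\beta$ in each step, and the easy bound on that cost all come from [4, 6]. Measuring progress by overlap with an optimal solution is familiar for *linear* costs. It appears in the usual analysis of Pitt's vertex-cover algorithm [7] and in the charging argument of [6, §2] (see Fig. 1). Iwata and Nagano [2] independently obtained ratio $\Delta$ for set cover with submodular cost.

This paper contributes the use of overlap for submodular costs, and the intermediate-value argument that bounds its growth.

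¹ The formulation follows [6]. A cost given only on $\mathbb R_+^n$, as in [4], extends to infinite coordinates by monotone limits, and remains non-decreasing and submodular. Constraints extend by upward closure. For finite $y$, our proofs need only that $c(x\vee z)$ varies continuously as a finite vector $z$ rises. This follows from continuity on $\mathbb R_+^n$, since $0\le c(x\vee z')-c(x\vee z)\le c(z')-c(z)$ for $z\le z'$.

## 2 The Greedy Algorithm and Its Analysis (Alg. 1)

The cost of satisfying $S$ from $x$ is
$$\mathsf{distance}_c(x,S)=\inf\{c(\hat x)-c(x):\ \hat x\in S,\ \hat x\ge x\}.$$

> **Alg. 1: greedy algorithm for monotone covering** [4]
>
> Start with $x=\mathbf 0$. While $x$ is infeasible, do the following step.
> 1. Pick any $S\in\mathcal C$ with $x\notin S$, and a step size $\beta\ge0$.
> 2. For each $j\in\mathsf{vars}(S)$, find the largest $x'_j\in[x_j,\infty]$ to which $x_j$ alone can be raised at an added cost of at most $\beta$. For all other $j$, put $x'_j=x_j$.
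> 3. Replace $x$ by $x'$.
>
> Return $x$.

**Theorem 1.** *For monotone covering as defined above, suppose each step of Alg. 1 has $\beta\le\mathsf{distance}_c(x,S)$. Then, for every feasible $y$ of finite cost, the algorithm maintains*
$$c(x)\ \le\ \Delta\,c(x\wedge y).$$
*Since $c(x\wedge y)\le c(y)$, the algorithm returns a $\Delta$-approximate solution if it terminates.*

*Proof.* The intuition is as follows. Someone who knew $y$ could spend exactly $\beta$ moving the variables of $S$ towards $y$. The algorithm gives that whole budget to *each* variable of $S$, so it acquires everything this person would have bought.

Formally, the invariant holds at $x=\mathbf 0$. We show that each step raises $c(x)$ by at most $\Delta\beta$ and raises $c(x\wedge y)$ by at least $\beta$. (All costs involved are finite, by induction, since $\beta\le c(x\vee y)-c(x)\le c(y)$.)

*The cost.* Raise the variables of $S$ one at a time. Let $u$ be the vector just before $x_j$ is raised, and let $v$ be $x$ with only $x_j$ raised. Since $u\wedge v=x$, this raise costs $c(u\vee v)-c(u)\le c(v)-c(x)\le\beta$. There are at most $\Delta$ raises.

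*The overlap.* Start a vector $z$ at $x\wedge y$, and raise its coordinates in $\mathsf{vars}(S)$ continuously to those of $y$. At the start $x\vee z=x$. At the end $x\vee z\in S$, so $c(x\vee z)\ge c(x)+\beta$. By continuity, we can stop $z$ at a moment when
$$c(x\vee z)=c(x)+\beta. \tag{1}$$
Raising any single $x_j$ to $\max(x_j,z_j)$ then costs at most $\beta$, so $z\le x'$ by the maximality in line 2. Also $x\wedge y\le z\le y$, so $x\wedge z=x\wedge y$. Monotonicity, submodularity, and (1) now give
$$c(x'\wedge y)\ \ge\ c(z)\ \ge\ c(x\wedge z)+c(x\vee z)-c(x)\ =\ c(x\wedge y)+\beta. \tag{2}$$
This completes the proof. □

**Online instances and restricted domains.** The proof needs $y$ to satisfy only the constraints used so far. It therefore applies unchanged when constraints arrive online.

Restricted domains are handled as in [4]. If $\mu$ rounds each coordinate down into its domain, run Alg. 1 on the constraints $\mu^{-1}(S)$. Every originally feasible $y$ stays feasible, and $\mu(x)$ solves the original instance at cost at most $c(x)$.

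**Why continuity is assumed.** Continuity is explicit in [6]. In [4] it is used implicitly, in Case 1 of the proof, and the theorem fails without it.

For example, take $c(x)=2\lceil x_1\rceil+x_2$ and the single constraint "$x_1\ge1$ or $x_2\ge M$", for an integer $M>4$. The step size $\beta=1$ is always allowed, and never moves $x_1$. The algorithm pays $M$, although $\Delta=2$ and the optimum is $2$.

## 3 Randomized Variant of Alg. 1

The same proof handles the randomized step of [4, §6]. That step picks $S$, $\beta\ge0$, and the distribution of a random set $R\subseteq\mathsf{vars}(S)$. The events $j\in R$ may be dependent. Let $p_j=\Pr[j\in R]$. For $p_j>0$, let $X_j$ be the largest value to which $x_j$ alone can be raised at an added cost of at most $\beta/p_j$. The step draws $R$ and raises $x_j$ to $X_j$ for each $j\in R$.

For $v\ge u$, let $u\uparrow_R v$ be the vector that agrees with $v$ on this same set $R$ and with $u$ elsewhere.

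**Theorem 2** (cf. [4, Thm. 6])**.** *For monotone covering as defined above, suppose each randomized step has $\beta\le E[c(x\uparrow_R\hat x)]-c(x)$ for all $\hat x\in S$ with $\hat x\ge x$. If the algorithm terminates with probability 1, its output has expected cost at most $\Delta\,c(y)$ for every feasible $y$.*

*Proof.* Assume $c(y)<\infty$. Consider one step, and condition on everything before $R$ is drawn. As before, $\beta\le c(y)$. Raising the variables one at a time shows that $c(x)$ grows by at most $\sum_{j\in R}\beta/p_j$, which has expectation at most $\Delta\beta$.

Move $z$ as in Theorem 1, and write $z^R=(x\wedge y)\uparrow_R z$, so that $x\vee z^R=x\uparrow_R(x\vee z)$. By the condition on $\beta$ and continuity, we can stop $z$ when
$$E[c(x\vee z^R)]=c(x)+\beta.$$
For $p_j>0$, raising $x_j$ alone to $\max(x_j,z_j)$ then costs at most $\beta/p_j$, because $x\vee z^R$ includes that raise whenever $j\in R$. Hence $z_j\le X_j$, and $z^R\le x'$ with probability 1. Taking expectations in the two inequalities of (2), with $z^R$ in place of $z$, gives $E[c(x'\wedge y)]\ge c(x\wedge y)+\beta$.

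Let $x^t$ be the vector after $t$ steps, held constant after termination. Summing over steps gives $E[c(x^t)]\le\Delta\,E[c(x^t\wedge y)]\le\Delta\,c(y)$. The theorem follows by monotone convergence. □

## 4 Relation to the Residual-Cost Method

**The potential.** The proof in [4] tracks the cheapest way to complete $x$ to a feasible solution. At each step it selects an optimal augmentation and builds from it a candidate augmentation for the next step. The proof in [6] fixes $y$ and tracks $c(x\vee y)-c(x)$. It treats $y\ge x$ first, then reduces the general case to that one. The overlap $c(x\wedge y)$ needs neither device.

Nothing is lost by the change. Submodularity gives $c(x\vee y)-c(x)\le c(y)-c(x\wedge y)$, so Theorem 1 implies the invariant of [6],
$$c(x)/\Delta+\big[c(x\vee y)-c(x)\big]\ \le\ c(y).$$
For linear costs the two invariants are equivalent.

**The cases.** Both earlier proofs examine where the step lands. If some variable of $S$ remains below its value in $y$, they use maximality and continuity to show that it received exactly $\beta$. Otherwise they show that $x'\wedge y$ satisfies $S$, and use the bound on $\beta$.

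The proof here chooses $z$ without looking at $x'$. The bound on $\beta$ shows that $z$ exists, and maximality shows that the step acquires it. Whether the step overshoots $y$ never has to be decided.
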